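# Short Proofs of Topic Recovery from Linear Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

The weight matrix of a closed-form linear autoencoder carries the latent topics of the items. Srisoparp and Ponnoprat establish this through a main identification theorem for separable topics and an accompanying error bound for observed data. We give simpler, self-contained proofs of both results under the original assumptions. For identification, we match the topics one at a time by reading coefficients at the anchor items, without cones, matrix inverses, or rank computations. For the error bound, one rescaling makes the sampling error positive semidefinite, so that a single argument covers every noise level. This argument also lowers the constants of the bound from $(5,2)$ to $(4,1)$, which are optimal for the deterministic inequality.

## 1 Introduction

A closed-form linear autoencoder, such as EASE [13], obtains its weights from the off-diagonal entries of an inverse co-occurrence matrix. When the interactions are driven by $K$ latent factors, the expected co-occurrence matrix is a diagonal matrix plus a matrix of rank $K$. Inversion preserves this form, so the weights retain information about the factors.

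Srisoparp and Ponnoprat [12] use this observation to recover topics. Their main identification result [12, Theorem 1] says that a subspace associated with the weights determines the topics, provided that each topic has an anchor item. Their proof passes to orthonormal coordinates, compares three cones, and appeals to the uniqueness of the independent generators of a cone. A shorter known route [8] appeals instead to the classification of non-negative matrices with non-negative inverses. In both routes, the fact invoked at the end is a restatement of the uniqueness to be proved. For observed data, [12, Theorem 2] bounds the error of the estimated subspace. That proof controls the norm of a perturbed inverse, and so has to treat small and large noise separately.

We ask whether these steps are needed, and show that they are not. This paper makes three contributions.

- **Identification from the anchors.** We prove the main identification theorem in full by expanding one column of each basis in the other basis. The proof uses no auxiliary result.
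- **One argument for all noise levels.** We prove the error bound without a resolvent identity, a norm bound on the perturbed inverse, or a case distinction.
- **Optimal constants.** The resulting bound is stronger than the original in both terms, and two examples show that neither constant can be lowered.

*Notations.* We write $A_{I,J}$ for the block of $A$ on rows $I$ and columns $J$, $\operatorname{col}(A)$ for the column space, and $\|A\|$ for the spectral norm. A square matrix splits into its diagonal part $\operatorname{diag}(A)$ and its off-diagonal part $\mathcal H(A)$. The $i$-th entry of a vector $v$ is $v(i)$, and $\le$ between vectors is entrywise. For symmetric matrices, $\preceq$ is the semidefinite order and $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues.

## 2 Setup

### 2.1 Linear autoencoders and latent factors

We keep the setting of [12]. There are $m$ items, with an observed normalized co-occurrence matrix $\hat G\in\mathbb R^{m\times m}$ and its expectation $G^\star$. Being a Gram matrix, $\hat G$ is positive semidefinite. Our arguments are deterministic and use no other property of $\hat G$.

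Let $\Lambda$ and $\Sigma$ be diagonal matrices with positive diagonals. The autoencoder built from $G_0\succeq0$ has the weight matrix $-\mathcal H((G_0+\Lambda)^{-1})\Sigma$. The latent factors enter through the following condition.

**Assumption 1.** We have $G^\star=L+D$ with $L=\beta\Phi\beta^\top$, where $\beta\in\mathbb R_+^{m\times K}$ has rank $K$, $\Phi\succ0$, and $D\succ0$ is diagonal.

We abbreviate $D_\Lambda=D+\Lambda$, $G_\Lambda=G^\star+\Lambda$, and $\hat G_\Lambda=\hat G+\Lambda$, and set

$$
\beta_\Lambda=D_\Lambda^{-1}\beta,\qquad M=\Phi^{-1}+\beta^\top\beta_\Lambda,\qquad P^\star=G_\Lambda^{-1},\qquad S^\star=\beta_\Lambda M^{-1}\beta_\Lambda^\top .
$$

The columns of $\beta_\Lambda$, scaled to sum to one, are the regularized topics that we want to recover. The error bound involves two further numbers:

$$
\nu=\min_i\,(D_\Lambda)_{ii},\qquad \rho=\max_i L_{ii}/G^\star_{ii}.
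$$

### 2.2 Matrix inequalities

Besides the Cauchy–Schwarz inequality, the error bound uses two textbook facts about symmetric matrices [7, Sections 7.7 and 4.3].

- *Inversion reverses order.* If $0\prec A\preceq B$, then $B^{-1}\preceq A^{-1}$.
- *Weyl's inequality.* For every $j$, we have $|\lambda_j(A)-\lambda_j(B)|\le\|A-B\|$.

## 3 Topic recovery from the expected matrix

We begin with the weight matrix $B^\star=-\mathcal H(P^\star)\Sigma$ built from $G^\star$. The first lemma collects the properties of $S^\star$ that we need. They all appear in [12], and we reprove them in Appendix A.

**Lemma 1.** *Under Assumption 1, the matrix $S^\star$ is positive semidefinite, has rank $K$, and has the same column space as $\beta_\Lambda$. Furthermore,*

$$
S^\star=D_\Lambda^{-1}-P^\star,\qquad 0\preceq\operatorname{diag}(S^\star)\preceq\frac{\rho}{\nu}I. \tag{1}
$$

Thus $B^\star$ is the rank-$K$ matrix $S^\star\Sigma$ with its diagonal erased. The condition of Anderson and Rubin [2] lets us restore that diagonal.

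**Assumption 2.** Whichever row of $\beta$ is deleted, the remaining rows contain two disjoint bases of $\mathbb R^K$.

**Proposition 1.** *Under Assumptions 1 and 2, exactly one matrix of rank at most $K$ has off-diagonal part $B^\star$. Its column space is $\operatorname{col}(\beta_\Lambda)$.*

Appendix B gives the proof, which is the completion argument of [2, 12] applied directly to $B^\star$. The proposition explains why $\operatorname{col}(\beta_\Lambda)$ can be regarded as known. It is not used in the proof of either theorem.

The main step is to pass from this subspace to the individual topics. This is where anchors [3, 5] are used.

**Definition 1.** An *anchor* of column $k$ of $U\in\mathbb R_+^{m\times K}$ is an item at which column $k$ is positive and all other columns vanish. We call $U$ *separable* when all of its columns have anchors.

Anchors of different columns are automatically distinct, so this agrees with the definition in [12].

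**Assumption 3.** Every column of $\beta$ has an anchor.

**Theorem 1 (identification; [12, Theorem 1]).** *Under Assumptions 1 and 3, the matrix $\beta_\Lambda$ is separable. If the columns of a separable matrix $W\in\mathbb R_+^{m\times K}$ form a basis of $\operatorname{col}(\beta_\Lambda)$, then they are positive multiples of the columns of $\beta_\Lambda$, in some order.*

Appendix C gives the proof. Its only idea is that the entry of a linear combination at an anchor reveals one coefficient. The anchors of $W$ show that a given topic dominates a positive multiple of some column of $W$. The anchors of $\beta_\Lambda$ then show that this column contains no other topic.

Together, Proposition 1 and Theorem 1 show that $B^\star$ and $K$ determine the regularized topics under Assumptions 1–3.

## 4 Topic recovery from observed data

We now turn to the autoencoder built from $\hat G$. Define

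$$
\hat P=\hat G_\Lambda^{-1},\qquad \hat A=-\mathcal H(\hat P),\qquad \delta=\|\hat G-G^\star\|.
$$

The estimate of $\operatorname{col}(\beta_\Lambda)$ in [12] is $\operatorname{col}(\hat V)$, where $\hat V\in\mathbb R^{m\times K}$ holds orthonormal eigenvectors for $\lambda_1(\hat A),\dots,\lambda_K(\hat A)$. Ties may be broken arbitrarily.

**Theorem 2 (subspace error).** *Under Assumption 1, every $\hat G\succeq0$ satisfies*

$$
\min_{C\in\mathbb R^{K\times m}}\|S^\star-\hat VC\|\le\frac{4\delta}{\nu^2}+\frac{\rho}{\nu}. \tag{2}
$$

This implies [12, Theorem 2], whose right-hand side is $5\delta/\nu^2+2\rho/\nu$. Appendix D gives the proof.

The difficulty in comparing $\hat P$ with $P^\star$ is that $\hat P$ can be very large when $\delta$ is close to $\nu$. However, multiplying $\hat P$ by a positive number does not change $\hat V$. We therefore use the largest multiple $c\hat P$ that lies below $P^\star$ in the semidefinite order. The difference $P^\star-c\hat P$ then lies between $0$ and $(2\delta/\nu^2)I$, whatever the size of $\delta$.

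The next result shows that this argument loses nothing in the constants.

**Proposition 2 (optimal constants).** *Let $a,b\ge0$. If (2) holds with right-hand side $a\delta/\nu^2+b\rho/\nu$ for all dimensions, all $\Lambda$, all $G^\star$ as in Assumption 1, and all $\hat G\succeq0$, then $a\ge4$ and $b\ge1$.*

Appendix E proves this with two examples, each having a single topic.

## 5 Related Work

**Uniqueness through cones.** Separability goes back to Donoho and Stodden [5] and was brought to topic models by Arora, Ge, and Moitra [3]. The uniqueness in Theorem 1 is classical in substance. For instance, Smith [11] shows that total biorthogonal systems with the same cone agree up to order and positive scaling. The proof in [12] and a recent identifiability proof of Satoh and Tokuda [10] both work with cones generated by rows. Our proof works with the columns in their original coordinates and needs no fact about cones.

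**Uniqueness through non-negative inverses.** The shortest earlier route that we know writes $W=\beta_\Lambda T$ and reads from the anchors that $T$ and $T^{-1}$ are non-negative. It then quotes the lemma that such a $T$ is a permutation matrix times a positive diagonal matrix [9]. Mao, Sarkar, and Chakrabarti [8, Appendix A] use this lemma for mixed membership models. The lemma is equivalent to the uniqueness in Theorem 1, because for any such $T$ the matrices

$$
\begin{pmatrix}I\\T^{-1}\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}T\\I\end{pmatrix}=\begin{pmatrix}I\\T^{-1}\end{pmatrix}T
$$

are separable bases of one subspace. A complete proof along this route therefore consists of the reduction followed by a proof of the lemma. Our proof reads each set of anchors once, as the reduction alone does, and the second reading already gives the conclusion.

**Uniqueness of a single column.** The argument closest to ours is that of Gillis and Rajkó [6, Theorem 6], who identify one column of a non-negative factorization under a more general zero pattern. They also use the fact that non-negative summands inherit the zeros of their sum. They then compute the rank of a submatrix through two factorizations to show that only one summand survives. We select any one nonzero summand and identify it at the anchors, which removes the rank argument.

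**Perturbation and diagonal deletion.** Our proof of Theorem 2 keeps two steps from [12]: the Cauchy–Schwarz estimate of $\operatorname{diag}(S^\star)$ and the closing combination of Weyl's inequality with the triangle inequality. The latter is standard in low-rank approximation [1]. Multiplicative comparison of positive definite matrices is familiar from relative perturbation theory [4]. Bhatia, Choi, and Davis [14] show that deleting the diagonal can nearly double the spectral norm in general, but cannot increase it for a positive semidefinite matrix. The reflection in our first example is the standard matrix exhibiting this doubling. What we add is the use of the invariance of $\hat V$: a rescaling replaces the case distinction, and a shift halves the second constant.

## 6 Limitations

Theorem 1 is not a new statement, and a proof as elementary as ours may have appeared in another vocabulary. Proposition 2 concerns arbitrary positive semidefinite $\hat G$, so it does not exclude better probabilistic bounds under a sampling model. We do not revisit the choice of user weights in [12, Theorem 3], which is independent of the two recovery theorems.

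## 7 Conclusion

Each of the two recovery theorems for linear autoencoders rests on one observation. Identification holds because anchors reveal coefficients. The error bound holds at every noise level because the observed inverse can be rescaled without changing the estimated subspace. The second observation, together with a shift, also gives the optimal constants.

## A Proof of Lemma 1

We have $M\succeq\Phi^{-1}\succ0$, and $\beta_\Lambda$ has rank $K$. Hence $S^\star$ is positive semidefinite with column space $\operatorname{col}(\beta_\Lambda)$, of dimension $K$.

The equality in (1) is Woodbury's identity, which we verify directly. Since $G_\Lambda\beta_\Lambda=\beta+\beta\Phi\beta^\top\beta_\Lambda=\beta\Phi M$, we have

$$
G_\Lambda S^\star=\beta\Phi\beta_\Lambda^\top=LD_\Lambda^{-1}=G_\Lambda D_\Lambda^{-1}-I.
$$

Multiplying on the left by $P^\star$ gives the equality.

Finally, the Cauchy–Schwarz inequality for $G_\Lambda^{1/2}e_i$ and $G_\Lambda^{-1/2}e_i$, where $e_i$ is a standard basis vector, gives $(G_\Lambda)_{ii}P^\star_{ii}\ge1$. Therefore,

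$$
0\le\nu S^\star_{ii}\le(D_\Lambda)_{ii}S^\star_{ii}=1-(D_\Lambda)_{ii}P^\star_{ii}\le1-\frac{(D_\Lambda)_{ii}}{(G_\Lambda)_{ii}}=\frac{L_{ii}}{(G_\Lambda)_{ii}}\le\rho.\qquad\square
$$

## B Proof of Proposition 1

By Lemma 1, the matrix $S^\star\Sigma$ has rank $K$, column space $\operatorname{col}(\beta_\Lambda)$, and off-diagonal part $B^\star$.

Let $T$ be any matrix of rank at most $K$ with $\mathcal H(T)=B^\star$. Fix $i$, and let $I$ and $J$ index the two bases that Assumption 2 provides when row $i$ is deleted. The block

$$
T_{I,J}=B^\star_{I,J}=(\beta_\Lambda)_{I,:}\,M^{-1}\,\big((\beta_\Lambda)_{J,:}\big)^\top\,\Sigma_{J,J}
$$

is invertible. Hence the columns indexed by $J$ span $\operatorname{col}(T)$, and $T_{:,i}=T_{:,J}z$ for some $z$. The rows in $I$ give $z=(B^\star_{I,J})^{-1}B^\star_{I,i}$, and row $i$ gives $T_{ii}=B^\star_{i,J}z$. Thus $B^\star$ determines every entry of $T$. $\square$

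## C Proof of Theorem 1

The matrix $\beta_\Lambda$ is obtained by scaling the rows of $\beta$ by positive numbers, so it is separable. Let $u_1,\dots,u_K$ be its columns, with anchors $a_1,\dots,a_K$. Let $w_1,\dots,w_K$ be the columns of $W$, with anchors $b_1,\dots,b_K$.

Fix $k$ and write $u_k=\sum_j x_jw_j$. At the anchor $b_j$ this reads $u_k(b_j)=x_jw_j(b_j)$, so every $x_j\ge0$. Since $u_k\ne0$, we can choose $j$ with $x_j>0$, and then

$$
0\le x_jw_j\le u_k .
$$

In particular, $w_j(a_l)=0$ for all $l\ne k$.

Now write $w_j=\sum_l y_lu_l$. At the anchor $a_l$ this reads $w_j(a_l)=y_lu_l(a_l)$, so $y_l=0$ for all $l\ne k$. Hence $w_j=y_ku_k$, and $y_k>0$ because both vectors are non-negative and nonzero.

No two of the $u_k$ are proportional, so the $K$ values of $k$ yield $K$ different columns of $W$. $\square$

## D Proof of Theorem 2

Put $\varepsilon=\delta/\nu$. Since $G_\Lambda\succeq\nu I$, we have $P^\star\preceq I/\nu$ and

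$$
(1-\varepsilon)G_\Lambda\preceq\hat G_\Lambda\preceq(1+\varepsilon)G_\Lambda .
$$

Let $c$ be the largest number with $cG_\Lambda\preceq\hat G_\Lambda$. Then $c\ge1-\varepsilon$, and $c>0$ because $\hat G_\Lambda\succ0$. Inverting $cG_\Lambda\preceq\hat G_\Lambda\preceq(1+\varepsilon)G_\Lambda$ gives

$$
P^\star\succeq c\hat P\succeq\frac{c}{1+\varepsilon}P^\star\succeq(1-2\varepsilon)P^\star .
$$

Hence $N=P^\star-c\hat P$ lies between $0$ and $(2\varepsilon/\nu)I$, and so does $\operatorname{diag}(N)$.

By the equality in (1), $c\hat A=\mathcal H(S^\star+N)$. The matrix $A'=c\hat A+\frac{\rho}{2\nu}I$ therefore satisfies

$$
A'-S^\star=\big(N-\operatorname{diag}(N)\big)+\Big(\frac{\rho}{2\nu}I-\operatorname{diag}(S^\star)\Big).
$$

The first term lies between $\pm(2\varepsilon/\nu)I$. By (1), the second lies between $\pm\frac{\rho}{2\nu}I$. Thus

$$
\|A'-S^\star\|\le\Delta:=\frac{2\varepsilon}{\nu}+\frac{\rho}{2\nu}.
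$$

Since $c>0$, the columns of $\hat V$ are also $K$ leading eigenvectors of $A'$. Let $Q=I-\hat V\hat V^\top$. By Lemma 1, $\lambda_j(S^\star)=0$ for $j>K$, so Weyl's inequality gives $\|QA'\|=\max_{j>K}|\lambda_j(A')|\le\Delta$, where an empty maximum is zero. With $C=\hat V^\top S^\star$, we conclude that

$$
\|S^\star-\hat VC\|=\|QS^\star\|\le\|QA'\|+\|A'-S^\star\|\le2\Delta=\frac{4\delta}{\nu^2}+\frac{\rho}{\nu}.\qquad\square
$$

## E Proof of Proposition 2

Fix $0<t<1/2$. Both examples have $K=1$, $D_\Lambda=I$, and $\delta=t$, so that $\nu=1$. Both also have $D\succeq I/2$, which ensures $\hat G\succ0$. In each, $\hat V$ will be orthogonal to $\operatorname{col}(S^\star)$, so the left-hand side of (2) equals $\|S^\star\|$.

*The first constant.* Let $m=2r$ with $r\ge2$, and let $Z$ be the $r\times r$ projection whose entries all equal $1/r$. Take $D=\Lambda=I/2$ and $\Phi=4t/r$, and let $\beta$ be the indicator vector of the last $r$ items. In block-diagonal notation,

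$$
L=0\oplus4tZ,\qquad S^\star=0\oplus\frac{4t}{1+4t}Z,\qquad\rho\le\frac{8t}{r}.
$$

Set $\hat G=G^\star+t\big((2Z-I)\oplus(I-2Z)\big)$. Then

$$
\hat G_\Lambda=\big((1-t)I+2tZ\big)\oplus\big((1+t)I+2tZ\big).
$$

The formula $(xI+yZ)^{-1}=\frac1xI-\frac{y}{x(x+y)}Z$ gives

$$
\hat A=\frac{2t}{(1-t)(1+t)}\mathcal H(Z)\ \oplus\ \frac{2t}{(1+t)(1+3t)}\mathcal H(Z).
$$

The first coefficient is the larger one, and $\lambda_1(\mathcal H(Z))=1-1/r>0$. Hence $\hat V$ is supported on the first block, and the assumed bound implies

$$
\frac{4t}{1+4t}\le at+\frac{8bt}{r}.
$$

Dividing by $t$ and letting $r\to\infty$ and $t\to0$ gives $a\ge4$.

*The second constant.* Let $m=3$, $\beta=e_1$, $\Phi=1$, $D=(1-t)I$, and $\Lambda=tI$. Then $S^\star=\frac12e_1e_1^\top$ and $\rho=1/(2-t)$. Set $\hat G=G^\star+t(e_2e_3^\top+e_3e_2^\top)$, so that

$$
\hat A=\frac{t}{1-t^2}\big(e_2e_3^\top+e_3e_2^\top\big),\qquad\hat V=\pm\frac{e_2+e_3}{\sqrt2}.
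$$

The assumed bound reads $\frac12\le at+\frac{b}{2-t}$. Letting $t\to0$ gives $b\ge1$. $\square$
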